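# Weakly Guarded Existential Rules with One Disjunction: Time Lower Bounds at Arity Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering over weakly guarded Datalog$^\exists$ is EXP-complete in data complexity, with or without disjunction. We show that at a fixed arity the two problems are provably far apart. We construct one weakly guarded program of arity three with a single disjunctive rule. For every $d$, some conjunctive query with $d+3$ variables requires deterministic time $2^{\Omega(n^d)}$ under this program, on databases with $n$ atoms. No complexity assumption is used. Without disjunction, time $2^{O(n^2)}$ suffices for every fixed weakly guarded program and conjunctive query of arity three. For $d\ge2$, our lower bound is matched by a co-nondeterministic upper bound, and at arity two co-nondeterministic time $2^{O(n)}$ always suffices. Thus, raising the exponent or lowering the arity would prove $\mathrm P\neq\mathrm{NP}$. In the same sense, we determine the worst-case exponent at every arity $w\ge3$ for each conjunctive query that is self-join-free or has a core of treewidth less than $w$.

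**Keywords:** Datalog, Existential Rules, Disjunction, Data Complexity, Lower Bounds

## 1 Introduction

Datalog$^\exists$, which allows existential quantifiers in rule heads, is a standard language for query answering (QA) over ontologies. Alviano et al. (2012) added disjunction to it, obtaining Datalog$^{\exists,\vee}$, and charted the data complexity of the guard-based fragments. In most of these fragments, disjunction turns a tractable problem into a coNP-complete one. The weakly guarded fragment stands apart. It is EXP-complete with or without disjunction, for atomic, acyclic and arbitrary conjunctive queries alike.

Completeness for EXP is a coarse measure, however. Each fixed program and query can be evaluated in time $2^{O(n^d)}$ for some *exponent* $d$, and polynomial reductions do not preserve $d$. The upper bound of Alviano et al. allows $d$ to depend on both the arity and the query. We ask whether the dependence on the query can be removed.

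For example, consider a ternary program. A null can form only $O(n^2)$ atoms with the constants, so one expects $2^{O(n^2)}$ kinds of nulls and a running time of the same order. This is correct without disjunction. We show that it fails once the program may contain the rule
$$\mathsf{col}_0(X)\vee \mathsf{col}_1(X)\leftarrow \mathsf{lit}(X).$$
Up to renaming, this is the rule that Alviano et al. use for coNP-hardness of their smallest fragment. Our results, in which arity bounds apply to both program and query, are as follows.

▶ We give one ternary weakly guarded program $P^*$, whose only disjunctive rule is the one above. For each $d$ there is a query $q_d$ with $d+3$ variables such that QA for $(P^*,q_d)$ requires deterministic time $2^{\Omega(n^d)}$ (Theorem 1).

▶ We find the exponent of individual queries. Let $s(q)$ be the largest size of a minimal separator in the graph of $q$, and let $m=\max(w,s(q))$. Weakly guarded QA at arity $w\ge3$ is in co-nondeterministic time $2^{O(n^{m-1})}$ and in deterministic time $2^{O(n^m)}$ (Theorem 3). If $q$ is self-join-free, or is a core of treewidth less than $w$, then some such program requires deterministic time $2^{\Omega(n^{m-1})}$ (Theorem 2).

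▶ We delimit the phenomenon. Without disjunction, deterministic time $2^{O(n^{w-1})}$ suffices at arity $w\ge2$, whatever the query (Theorem 4). With disjunction and arity two, co-nondeterministic time $2^{O(n)}$ suffices (Theorem 5). A binary version of $P^*$ would therefore separate P from NP.

The closest earlier lower bounds are of two kinds. Calì et al. (2013) prove EXP-hardness in data complexity by representing machine configurations as nulls. Gottlob et al. (2014) show that weakly guarded rules capture EXP on string databases, using an arity that grows with the exponent. Theorem 4 shows that this growth is unavoidable without disjunction.

The second kind concerns disjunctive rules. After Gottlob et al. (2012) studied atomic queries, Bourhis et al. (2013, 2016) proved 2EXP-hardness for a fixed set of ternary disjunctive inclusion dependencies, and also treated acyclic and bounded-treewidth queries. In that lower bound the query is part of the input. The same programs have data complexity in coNP, and the result is compatible with a running time of $f(q)\cdot2^{O(n^3)}$ for every ternary weakly guarded program. Theorem 1 excludes such a running time for any $f$, and with any constant in place of 3. Finer bounds in terms of arity have recently been obtained for guarded rules without disjunction (Amarilli and Benedikt 2026). We know of no earlier result showing that the exponent is unbounded at a fixed arity.

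The idea of letting the query detect inconsistent guesses about tape cells is familiar from description logics (Lutz 2008). Our main new step is to pass $n^d$ guessed bits from one null to another using only ternary atoms. We do so by subdividing the arc between the two nulls forever, with each level of the subdivision carrying one bit. Our upper bounds refine type elimination for guarded logic (Grädel 1999), the decomposition of query matches along trees (Bárány et al. 2014), and the clouds of Calì et al. (2013).

## 2 The Setting

This section fixes notation and makes the notion of exponent precise.

### 2.1 Programs

A rule has the form $\exists\mathbf Y\ \eta_1\vee\dots\vee\eta_t\leftarrow \mathit{body}$. Here $t\ge1$, the $\eta_i$ are atoms, and the body is a possibly empty conjunction of atoms containing every head variable outside $\mathbf Y$. A program is a finite set of rules. Models are sets of atoms over constants and nulls, and a database is a finite set of null-free atoms. A comma in a head abbreviates several rules with the same body.

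The *affected* positions form the least set with the following property. A position is affected if some head atom holds there an $\exists$-variable, or a variable that occurs in the body only at affected positions. A program is *weakly guarded* if each nonempty body has an atom, its *guard*, containing all variables that occur in that body only at affected positions. It is *guarded* if the guards contain all body variables.

We use two facts from Alviano et al. (2012, Sections 3, 5 and 6.2).

* **(F1)** Let $P$ be a fixed weakly guarded program and $D$ a database. Replacing the body variables outside the guards by constants of $P\cup D$, in all possible ways, yields a guarded program $\mathsf{winst}(P\cup D)$. It has polynomial size and entails the same Boolean conjunctive queries as $P\cup D$.
* **(F2)** The oblivious chase of a disjunction-free program is a model that maps homomorphically into every model.

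### 2.2 Queries

A *query* is a Boolean conjunctive query with at least one atom. A *match* of $q$ in $M$ is a substitution sending all atoms of $q$ into $M$. We write $P\cup D\models q$ if $q$ has a match in every model of $P$ containing $D$.

A query is *self-join-free* if no predicate occurs in it twice. It is a *core* if all its endomorphisms are automorphisms. Every query is equivalent to a core.

The *graph* $G$ of $q$ has the variables as vertices, two being adjacent if they share an atom. The treewidth of $q$ is that of $G$. For a set $C$ of variables, $\partial C$ is the set of its neighbours outside $C$. An atom *meets* $C$ if it contains a variable of $C$.

A set $S$ is a *minimal separator* if it is inclusion-minimal among the sets separating some pair of vertices outside $S$. The components $C_0,C_1$ of $G-S$ containing these two vertices then satisfy $\partial C_0=\partial C_1=S$. We let $s(q)$ be the largest size of a minimal separator, or $0$ if there is none. If $q$ has $\nu\ge2$ variables, then $s(q)\le\nu-2$.

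### 2.3 The Exponent of Query Answering

For fixed $P$ and $q$, the problem $\mathrm{QA}(P,q)$ asks whether $P\cup D\models q$. The input $D$ uses predicates of $P$ and $q$, has $n$ atoms, and names its constants with $O(\log n)$ bits. Hidden constants may depend on $P$ and $q$. Throughout, "arity $w$" means arity at most $w$.

**Definition 1.** Let $d\ge1$. The pair $(P,q)$ is *$d$-hard* if every $L\in\mathrm{DTIME}(2^{O(n^d)})$ has a polynomial-time reduction to $\mathrm{QA}(P,q)$ that maps each nonempty word $\xi$ to a database with $O(|\xi|)$ atoms. ∎

If $(P,q)$ is $d$-hard, then for some $\varepsilon>0$ no deterministic algorithm solves $\mathrm{QA}(P,q)$ in time $O(2^{\varepsilon n^d})$. Indeed, the time hierarchy theorem gives a language in $\mathrm{DTIME}(2^{2n^d})\setminus\mathrm{DTIME}(2^{n^d})$. If its reduction produces at most $c|\xi|$ atoms, any $\varepsilon<c^{-d}$ will do. This is what we mean by "requires time $2^{\Omega(n^d)}$".

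## 3 A Ternary Program with Unbounded Exponent

We first put exponential time into the form of a game. We then define the database, the query and the program that simulate it.

### 3.1 A Game on Cyclic Words

A *game* consists of an integer $r$, maps $\delta_{ij}:\{0,1\}^r\to\{0,1\}$ for $i,j\in\{0,1\}$, and a set $\mathit{Acc}\subseteq\{0,1\}^r$. A *table* of length $N$ is a map $\lambda:\mathbb Z_N\to\{0,1\}$. Its *window* at $p$ is
$$\lambda[p]=\lambda(p-r+1)\cdots\lambda(p),$$
and $\delta_{ij}(\lambda)$ is the table $p\mapsto\delta_{ij}(\lambda[p])$.

The *winning* tables form the least set containing

* every table with a window in $\mathit{Acc}$, and
* every table $\lambda$ such that, for some $i$, both $\delta_{i0}(\lambda)$ and $\delta_{i1}(\lambda)$ are winning.

**Lemma 1.** There is one game with the following property. For every $d\ge1$ and $L\in\mathrm{DTIME}(2^{O(n^d)})$, there are an integer $c$ and a polynomial-time map $\xi\mapsto\hat\xi\in\{0,1\}^*$ on nonempty words such that $|\hat\xi|\le c|\xi|$ and, for all $N\ge c|\xi|^d$,
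$$\xi\in L\iff \hat\xi\,0^{N-|\hat\xi|}\text{ is winning.}$$

*Proof.* By Chandra et al. (1981), $\mathrm{DTIME}(2^{O(n^d)})$ equals alternating space $O(n^d)$. Fix a universal one-tape alternating machine whose space overhead is a constant factor depending on the simulated machine. Normalize it so that each step is a binary existential choice $i$ followed by a binary universal choice $j$, and so that halted configurations repeat.

Write configurations as words, attaching the state to the scanned letter. Each letter of a successor then depends only on $i$, $j$ and three consecutive old letters. Encode nonblank letters by blocks $110b_10b_20\cdots b_t0$ of a common length $g$, and the blank by $0^g$. The factor $11$ occurs exactly at the starts of nonblank blocks.

Given $i$ and $j$, the old bits within distance $2g$ of a point determine the new bit there. If they contain $11$, the block boundaries and the three relevant letters are visible. Otherwise those letters are blank and the new bit is $0$. This defines $\delta_{ij}$ with $r=4g+1$, with arbitrary values on windows that never occur. Placing the new bit at the end of its window only rotates the cyclic word.

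Let $\mathit{Acc}$ consist of the windows containing the block of a letter with an accepting state. Let $\hat\xi$ encode the initial configuration for simulating a machine for $L$ on $\xi$. For large enough $c$, more than $r$ zeros separate the two ends of the used tape. The winning condition is then exactly alternating acceptance. ∎

This game is fixed from now on.

### 3.2 The Database and the Query

Fix $d$, $L$ and $\xi$, and put $\ell=c|\xi|$, $N=\ell^d$ and $\lambda_0=\hat\xi\,0^{N-|\hat\xi|}$. For $p\ge0$, write $p\bmod N=\sum_{k=1}^d e_k\ell^{k-1}$ with $0\le e_k<\ell$. The *address* of $p$ is the set of constants
$$A(p)=\{\langle1,e_1\rangle,\dots,\langle d,e_d\rangle\}.$$
Since $|\hat\xi|\le\ell$, we have $\lambda_0(p)=\prod_k\mu(k,e_k)$, where $\mu(1,e)=\lambda_0(e)$ and $\mu(k,e)=[e=0]$ for $k>1$. Here a bracketed condition denotes its truth value.

The database $D(\xi)$ contains the following atoms, for $1\le k\le d$, $0\le e<\ell$ and $\gamma,b\in\{0,1\}$:
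$$
\begin{aligned}
&\mathsf{dig}_k(\langle k,e\rangle),\quad \mathsf{zero}(\langle k,0\rangle),\quad \mathsf{start}(\langle0,1,1\rangle),\quad \mathsf{init}_b(\langle d,\gamma,b\rangle),\\
&\mathsf{step}\big(\langle k,e\rangle,\ \langle k-1,\gamma,b\rangle,\ \langle k,\ \gamma\cdot[e=\ell-1],\ b\cdot\mu(k,e)\rangle\big),\\
&\mathsf{out}\big(\langle k,e\rangle,\ \langle k-1,\gamma,b\rangle,\ \langle k,(e+\gamma)\bmod\ell\rangle\big).
\end{aligned}
$$
These $O(|\xi|)$ atoms describe a deterministic transducer whose states are the triples, with $\gamma$ as carry. On reading $A(p)$, it outputs $A(p+1)$ and ends in a state whose last component is $\lambda_0(p)$.

The query $q_d$ is
$$\exists V,U_0,U_1,X_1,\dots,X_d\quad \bigwedge_{b=0,1}\mathsf{claim}_b(V,U_b)\ \wedge\ \bigwedge_{k=1}^d\big(\mathsf{sel}(U_0,X_k)\wedge\mathsf{sel}(U_1,X_k)\wedge\mathsf{dig}_k(X_k)\big).$$
It says that some element makes opposite claims about one address.

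### 3.3 The Program

In the rules below, $i,j,b$ range over bits, $\omega$ over binary words shorter than $r$, and $f$ over the five labels $\delta_{00},\delta_{01},\delta_{10},\delta_{11},\mathit{id}$. The empty word is $\epsilon$, and $\lfloor\omega b\rfloor$ is the longest suffix of $\omega b$ shorter than $r$. We put $\mathit{id}(\omega b)=b$, while $\delta_{ij}(\omega b)$ is defined only if $|\omega b|=r$.

The first group of rules of $P^*$ builds a tree of moves.
$$
\begin{array}{rrcl}
(1)&\exists X\,\mathsf{root}(X)&\leftarrow&\\
(2)&\mathsf{node}(X)&\leftarrow&\mathsf{root}(X)\\
(3)&\exists Y\,\mathsf{ask}_i(X,Y)&\leftarrow&\mathsf{node}(X)\\
(4)&\mathsf{node}(Y),\ \mathsf{lit}(Y)&\leftarrow&\mathsf{ask}_i(X,Y)\\
(5)&\mathsf{col}_0(X)\vee\mathsf{col}_1(X)&\leftarrow&\mathsf{lit}(X)\\
(6)&\mathsf{arc}_{\delta_{ij},\epsilon}(X,Y)&\leftarrow&\mathsf{ask}_i(X,Y),\ \mathsf{col}_j(Y)\\
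(7)&\mathsf{addr}(X,Y,C)&\leftarrow&\mathsf{ask}_i(X,Y),\ \mathsf{zero}(C)
\end{array}
$$
The second group subdivides every arc and gives both halves the next address.
$$
\begin{array}{rrcl}
(8)&\exists Z\,\mathsf{mid}(X,Z,Y)&\leftarrow&\mathsf{arc}_{f,\omega}(X,Y)\\
(9)&\mathsf{lit}(Z),\ \mathsf{arc}_{\mathit{id},\epsilon}(Z,Y)&\leftarrow&\mathsf{mid}(X,Z,Y)\\
(10)&\mathsf{arc}_{f,\lfloor\omega b\rfloor}(X,Z)&\leftarrow&\mathsf{mid}(X,Z,Y),\ \mathsf{arc}_{f,\omega}(X,Y),\ \mathsf{col}_b(Z)\\
(11)&\mathsf{state}(X,Y,S)&\leftarrow&\mathsf{arc}_{f,\omega}(X,Y),\ \mathsf{start}(S)\\
(12)&\mathsf{state}(X,Y,S')&\leftarrow&\mathsf{addr}(X,Y,C),\ \mathsf{state}(X,Y,S),\ \mathsf{step}(C,S,S')\\
(13)&\mathsf{next}(X,Y,C')&\leftarrow&\mathsf{addr}(X,Y,C),\ \mathsf{state}(X,Y,S),\ \mathsf{out}(C,S,C')\\
(14)&\mathsf{addr}(X,Z,C),\ \mathsf{addr}(Z,Y,C)&\leftarrow&\mathsf{mid}(X,Z,Y),\ \mathsf{next}(X,Y,C)
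\end{array}
$$
The third group attaches claims to the endpoints of arcs. Rule (16) is present only if $f(\omega b)$ is defined, and rule (17) only if $\omega b\in\mathit{Acc}$.
$$
\begin{array}{rrcl}
(15)&\exists U\,\mathsf{left}_b(X,Y,U)&\leftarrow&\mathsf{mid}(X,Z,Y),\ \mathsf{col}_b(Z)\\
(16)&\exists U\,\mathsf{right}_{f(\omega b)}(X,Y,U)&\leftarrow&\mathsf{mid}(X,Z,Y),\ \mathsf{arc}_{f,\omega}(X,Y),\ \mathsf{col}_b(Z)\\
(17)&\exists U\,\mathsf{left}_{1-b}(X,Y,U)&\leftarrow&\mathsf{mid}(X,Z,Y),\ \mathsf{arc}_{f,\omega}(X,Y),\ \mathsf{col}_b(Z)\\
(18)&\exists U\,\mathsf{left}_b(X,Y,U)&\leftarrow&\mathsf{state}(X,Y,S),\ \mathsf{root}(X),\ \mathsf{init}_b(S)\\
(19)&\mathsf{claim}_b(X,U),\ \mathsf{sel}(U,C)&\leftarrow&\mathsf{left}_b(X,Y,U),\ \mathsf{addr}(X,Y,C)\\
(20)&\mathsf{claim}_b(Y,U),\ \mathsf{sel}(U,C)&\leftarrow&\mathsf{right}_b(X,Y,U),\ \mathsf{addr}(X,Y,C)
\end{array}
$$

The database predicates occur in no head. The last positions of $\mathsf{addr}$, $\mathsf{state}$, $\mathsf{next}$ and $\mathsf{sel}$ are filled only from database predicates and from one another, so they are unaffected. Hence $P^*$ is weakly guarded, with the first atom of each body as guard. It is ternary and does not depend on $d$ or $L$.

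**Example 1.** Suppose that $(x,y)$ is an $\mathit{id}$-arc with address $A(0)$. It makes $x$ and $y$ claim the same bit at $0$. Its subdivision $x,z,y$ consists of two arcs with address $A(1)$. They make $x$ agree with $z$, and $z$ with $y$, at $1$. If $q_d$ has no match, $z$ cannot claim both bits there, so $x$ and $y$ agree at $1$. The next subdivision has four arcs and carries the bit at $2$, and so on. A whole table is copied in this way, although only boundedly many nulls need to be adjacent to both $x$ and $y$. ∎

### 3.4 Correctness

We first show that any countermodel simulates the game.

**Lemma 2.** If $\lambda_0$ is winning, then $P^*\cup D(\xi)\models q_d$.

*Proof.* Let $M$ be a model in which $q_d$ has no match. We show that $\lambda_0$ is not winning.

Say that $v$ *claims $b$ at $p$* if, for some $u$, the model contains $\mathsf{claim}_b(v,u)$ and all $\mathsf{sel}(u,a)$ with $a\in A(p)$. No element claims both bits at the same $p$. Say that $v$ *stores* $\lambda$ if it claims $\lambda(p)$ at every $p$. Call $(x,y)$ an *$(f,\omega)$-arc at $p$* if $M$ contains $\mathsf{arc}_{f,\omega}(x,y)$ and all $\mathsf{addr}(x,y,a)$ with $a\in A(p)$.

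For such an arc, rules (8), (9) and (5) give a midpoint $z$ with some colour $b$. Rules (9)–(16), (19) and (20) then give the following.

> $(\ast)$ The element $x$ claims $b$ at $p$, and $y$ claims $f(\omega b)$ at $p$ if this value is defined. Moreover, $(x,z)$ is an $(f,\lfloor\omega b\rfloor)$-arc at $p+1$, and $(z,y)$ is an $(\mathit{id},\epsilon)$-arc at $p+1$.

*Copying.* For every $t\ge0$, the endpoints of any $(\mathit{id},\omega)$-arc at $p$ claim a common bit at $p+t$. For $t=0$ this is part of $(\ast)$. For $t>0$, apply the induction hypothesis to the $\mathit{id}$-arcs $(x,z)$ and $(z,y)$ at $p+1$. The two common bits coincide, since $z$ claims only one bit at $p+t$.

*Computing.* Let $\mathsf{node}(x)\in M$ and $i\in\{0,1\}$. Rules (3)–(7) give $y$ and $j$ such that $\mathsf{node}(y)\in M$ and $(x,y)$ is a $(\delta_{ij},\epsilon)$-arc at $0$. Put $y_0=y$ and apply $(\ast)$ repeatedly to the left half. We obtain elements $y_1,y_2,\dots$ and bits $b_0,b_1,\dots$ such that, for all $p$:

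* $(x,y_p)$ is a $(\delta_{ij},\omega_p)$-arc at $p$, where $\omega_p$ consists of the last $\min(p,r-1)$ bits of $b_0\cdots b_{p-1}$;
* its midpoint $y_{p+1}$ has colour $b_p$, and $x$ claims $b_p$ at $p$;
* $(y_{p+1},y_p)$ is an $\mathit{id}$-arc at $p+1$.

Suppose that $x$ stores $\lambda$. Then $b_p=\lambda(p)$, so $\omega_pb_p=\lambda[p]$ for $p\ge r-1$. This window is not in $\mathit{Acc}$, since otherwise rule (17) would make $x$ claim both bits at $p$.

Furthermore, $y_p$ claims $\delta_{ij}(\lambda[p])$ at $p$. The path $y_p,y_{p-1},\dots,y_0$ consists of $\mathit{id}$-arcs at $p,p-1,\dots,1$. By copying, $y$ claims the same bit at $p$. The integers $p\ge r-1$ cover all residues modulo $N$. Hence $\lambda$ has no window in $\mathit{Acc}$, and $y$ stores $\delta_{ij}(\lambda)$.

*Conclusion.* A table stored by a node has no accepting window, and for each $i$ one of its two $i$-successors is stored by a node. By induction on the definition of winning, no such table is winning.

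Finally, let $\mathsf{root}(x)\in M$. The arcs $(x,y_p)$ above were obtained without assuming that $x$ stores a table. Applied to them, rules (11), (12), (18) and (19) make $x$ store $\lambda_0$. ∎

For the converse, we record some properties of the countermodel for later use.

**Lemma 3.** If $\lambda_0$ is not winning, then $P^*\cup D(\xi)$ has a model $M$ in which $q_d$ has no match. Moreover, for each $\mathsf{claim}_b(v,u)\in M$, both $v$ and $u$ are nulls, $u$ occurs in no other claim atom, and $\{a\mid\mathsf{sel}(u,a)\in M\}$ is an address.

*Proof.* Start from $D(\xi)$ and apply the rules fairly, using a fresh null whenever an existential head is not yet satisfied. To resolve rule (5), we assign a non-winning table $T_v$ to every node and midpoint $v$.

* The root gets $\lambda_0$.
* When $\mathsf{ask}_i(x,y)$ is created, choose $j$ such that $\delta_{ij}(T_x)$ is not winning. Give $y$ this table and colour $j$.
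* When the midpoint $z$ of an arc $(x,y)$ of level $p$ is created, give $z$ the table $T_y$ and colour $T_x(p)$.

Here arcs from rule (6) have level $0$, and the halves of an arc of level $p$ have level $p+1$.

Each arc arises only once. By induction on its level $p$, an arc $(x,y)$ has exactly one label $(f,\omega)$, its $\mathsf{addr}$-atoms list exactly $A(p)$, and
$$\omega=T_x(p-|\omega|)\cdots T_x(p-1),\qquad T_y=f(T_x).$$
For the addresses, the induction uses the determinism of the transducer. For the two equations, it uses the colour and the table given to the midpoint.

Consequently, rule (15) makes $x$ claim $T_x(p)$ at $p$, and rule (16) makes $y$ claim $T_y(p)$ at $p$. Rule (17) never applies, because $T_x$ has no accepting window. Rule (18) makes the root claim $\lambda_0(p)$ at $p$. Each claim has its own null, which selects exactly the address of its arc. Thus every element makes only claims that agree with its table, and $q_d$ has no match. ∎

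Our main result follows.

**Theorem 1.** The program $P^*$ is ternary, is weakly guarded, and has one disjunctive rule. For every $d\ge1$, the pair $(P^*,q_d)$ is $d$-hard. In particular, $\mathrm{QA}(P^*,q_d)$ requires deterministic time $2^{\Omega(n^d)}$.

*Proof.* We have $N=(c|\xi|)^d\ge c|\xi|^d$. By Lemmas 1–3, $\xi\in L$ if and only if $P^*\cup D(\xi)\models q_d$. The database has $O(|\xi|)$ atoms and is computable in polynomial time. ∎

## 4 Extending the Lower Bound to Other Queries

We now fix a query $q$ and look for the hardest program. The predicates and constants introduced by our constructions are renamed apart from those of $q$.

The exponent $w-1$ can be reached without disjunction. The construction is that of Calì et al. (2013), with tuples as tape positions as in Gottlob et al. (2014).

**Lemma 4.** Let $w\ge2$ and let $q$ have arity $w$. There is a disjunction-free weakly guarded program $P$ of arity $w$ such that $(P,q)$ is $(w-1)$-hard.

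*Proof.* Put $d=w-1$ and view addresses as $d$-tuples. For $w\ge3$, use $D(\xi)$. Writing out a run of its transducer gives conjunctions $\mathit{Succ}(\mathbf X,\mathbf X')$ and $\mathit{Init}_b(\mathbf X)$. They define the pairs $(A(p),A(p+1))$ and the addresses $A(p)$ with $\lambda_0(p)=b$, respectively. Each occurrence uses its own variables for the states. For $w=2$, these relations have $O(\ell)$ tuples and form the database themselves.

For $\omega\in\{0,1\}^r$, let $\mathit{Win}_\omega(V)$ be the conjunction of all $\mathsf{bit}_{\omega_t}(V,\mathbf X_t)$ with $1\le t\le r$ and all $\mathit{Succ}(\mathbf X_t,\mathbf X_{t+1})$ with $t<r$. Take rules (1), (2) and
$$
\begin{array}{rcl}
\exists V'\,\mathsf{move}_{ij}(V,V')&\leftarrow&\mathsf{node}(V)\\
\mathsf{node}(V')&\leftarrow&\mathsf{move}_{ij}(V,V')\\
\mathsf{bit}_b(V,\mathbf X)&\leftarrow&\mathsf{root}(V),\ \mathit{Init}_b(\mathbf X)\\
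\mathsf{bit}_{\delta_{ij}(\omega)}(V',\mathbf X_r)&\leftarrow&\mathsf{move}_{ij}(V,V'),\ \mathit{Win}_\omega(V)\\
\mathsf{won}(V)&\leftarrow&\mathsf{node}(V),\ \mathit{Win}_\omega(V)\qquad(\omega\in\mathit{Acc})\\
\mathsf{won}_{ij}(V)&\leftarrow&\mathsf{move}_{ij}(V,V'),\ \mathsf{won}(V')\\
\mathsf{won}(V)&\leftarrow&\mathsf{won}_{i0}(V),\ \mathsf{won}_{i1}(V)\\
\alpha_V&\leftarrow&\mathsf{root}(V),\ \mathsf{won}(V).
\end{array}
$$
Here $\alpha_V$ ranges over the atoms of $q$ with all variables replaced by $V$.

The program is weakly guarded, since only $V$ and $V'$ occupy affected positions. Its chase is the full tree of moves. By induction on depth, the $\mathsf{bit}$-atoms of each node describe exactly its table. Hence $\mathsf{won}$ marks exactly the nodes with winning tables, and $q$ has a match if and only if $\lambda_0$ is winning. ∎

A large minimal separator allows $q$ to take over the role of $q_d$.

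**Lemma 5.** Let $w\ge3$, and let $q$ have arity $w$ and a minimal separator of size $d+1\ge2$. Suppose that $q$ is self-join-free, or is a core of treewidth less than $w$. Then adding disjunction-free rules to $P^*$ yields a weakly guarded program $P$ of arity $w$ such that $(P,q)$ is $d$-hard.

*Proof.* Let $S=\{Y_0,\dots,Y_d\}$ be the separator, with components $C_0,C_1$ such that $\partial C_0=\partial C_1=S$. Choose a neighbour $U_b\in C_b$ of $Y_0$. For an atom $\alpha$ of $q$, obtain $\alpha'$ by replacing each variable $Y\notin S\cup C_0\cup C_1$ by a new constant $c_Y$.

Consider first a core of treewidth less than $w$. For $b=0,1$, take a tree decomposition of $G[C_b\cup\{Y_0\}]$ with bags $\beta(t)$ of size at most $w$. Root it at a node $t_0$ whose bag contains $Y_0$ and $U_b$. Since $C_b$ is connected, we may discard the bags disjoint from $C_b$. Add the following rules, with a new predicate for each node:
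$$
\begin{array}{rcll}
\exists\cdots\ \mathsf{bag}_{t_0}(\beta(t_0))&\leftarrow&\mathsf{claim}_b(Y_0,U_b)\\
\exists\cdots\ \mathsf{bag}_{t'}(\beta(t'))&\leftarrow&\mathsf{bag}_t(\beta(t))&(t'\text{ a child of }t)\\
\mathsf{sel}(Y',X)&\leftarrow&\mathsf{bag}_t(\beta(t)),\ \mathsf{sel}(Y,X)&(Y,Y'\in\beta(t)\cap C_b)\\
\alpha'&\leftarrow&\mathsf{bag}_t(\beta(t)),\ \bigwedge_{k=1}^d\big(\mathsf{sel}(Y,Y_k),\ \mathsf{dig}_k(Y_k)\big).
\end{array}
$$
The quantifiers bind the head variables missing from the body. The last rule is included for each $\alpha$ that does not meet $C_{1-b}$. In it, $\beta(t)$ is a bag containing the variables of $\alpha$ from $C_b\cup\{Y_0\}$, and $Y\in\beta(t)\cap C_b$.

For a self-join-free query, identify all variables of $C_b$ with $U_b$ in the atoms $\alpha'$, and use the same rules with the single bag $\{Y_0,U_b\}$. In both cases $P$ is weakly guarded and has arity $w$. We show that $\lambda_0$ is winning if and only if $P\cup D(\xi)\models q$.

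$(\Rightarrow)$ By Lemma 2, every model has a match of $q_d$. Its values for $V,X_1,\dots,X_d$ serve as values for $Y_0,\dots,Y_d$. For each $b$, the bag rules supply values for $C_b$. Since $C_b$ is connected, all these values select the values of $Y_1,\dots,Y_d$. No atom meets both $C_0$ and $C_1$, so the last rules supply all atoms of a match of $q$.

$(\Leftarrow)$ Suppose that $\lambda_0$ is not winning, and extend the model of Lemma 3 by applying the new rules with fresh nulls. No rule of $P^*$ acquires a new body match. Each atom $\mathsf{claim}_b(v,u)$ generates a *piece* in which $Y_0$ has value $v$, and $Y_1,\dots,Y_d$ list the address selected by $u$. The values of $C_b$ are nulls occurring in no other piece.

Suppose that $q$ has a match $h$. We may assume that each $h(\alpha)$ was generated by a rule for $\alpha$ itself. For self-join-free queries this is automatic. For a core, define a projection $\pi$ as follows:

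* each copy of a variable of $C_0\cup C_1$ goes to that variable;
* each first argument of a claim atom goes to $Y_0$;
* $\langle k,e\rangle$ goes to $Y_k$, and $c_Y$ goes to $Y$;
* the constants of $q$ are fixed.

Then $\pi$ sends each generated copy of $\alpha$ to $\alpha$. So $\pi\circ h$ is an endomorphism of $q$, hence an automorphism, and $h\circ(\pi\circ h)^{-1}$ is a match of the required kind.

Atoms sharing a variable of $C_b$ are now mapped into the same piece. By connectivity, all atoms meeting $C_b$ are mapped into one piece, generated by a $\mathsf{claim}_b$-atom. As $\partial C_b=S$, the values of $S$ in that piece are those given by $h$. The pieces for $b=0$ and $b=1$ thus come from opposite claims of one element about one address. This contradicts Lemma 3. ∎

We can now combine the two sources of hardness.

**Theorem 2.** Let $w\ge3$ and let $q$ have arity $w$. If $q$ is self-join-free, or is a core of treewidth less than $w$, then $(P,q)$ is $(\max(w,s(q))-1)$-hard for some weakly guarded program $P$ of arity $w$ with at most one disjunctive rule.

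*Proof.* Use Lemma 4 if $s(q)\le w$, and Lemma 5 otherwise. ∎

## 5 Complexity Analysis

We now prove the corresponding upper bounds, which hold for all queries. Fix a weakly guarded program $P$ and a query $q$, both of arity $w\ge2$. Let $q$ have $\nu$ variables, let $P'=\mathsf{winst}(P\cup D)$, and let $K$ be the set of the $O(n)$ constants of $P$, $D$ and $q$. By (F1), it suffices to decide whether $P'\models q$.

### 5.1 Disjunctive Programs

We start with a known property of minimal triangulations (see Parra and Scheffler 1997), and include a short proof.

**Lemma 6.** Given a tree decomposition of $G$, there is another in which every bag is contained in an original bag and adjacent bags share at most $s(q)$ vertices.

*Proof.* Among the decompositions satisfying the first condition, minimize the number of vertex pairs that share a bag, and then the number of nodes. No bag is contained in an adjacent one. For adjacent nodes $t,t'$, let $A=\beta(t)\cap\beta(t')$ and choose $x\in\beta(t)\setminus A$ and $y\in\beta(t')\setminus A$. The set $A$ separates $x$ from $y$. Let $S\subseteq A$ be minimal with this property.

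Suppose that $z\in A\setminus S$. By symmetry, assume that $z$ is outside the component $C$ of $x$ in $G-S$. Take two copies of the decomposition, restrict one to $C\cup S$ and the other to the complement of $C$, and join the two copies of $t$. This is a tree decomposition in which no new pair shares a bag, while $x$ and $z$ no longer do. This contradicts minimality, so $A=S$. ∎

A *block* is a nonempty connected set $C$ of variables with $|\partial C|\le s(q)$. For each block, introduce an *auxiliary* atom $\mathsf b_C(\partial C)$. Its intended meaning is that the given values for $\partial C$ extend to a match of the atoms meeting $C$.

Let $Q$ be the following fixed set of rules.

* For each block $C$ and each $X\subseteq C$ such that all components of $G[C\setminus X]$ are blocks, there is a rule with head $\mathsf b_C(\partial C)$. Its body contains $\mathsf b_{C'}(\partial C')$ for these components $C'$, and all atoms of $q$ that meet $C$ and have their variables in $X\cup\partial C$.
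* One rule has a new nullary head $\mathsf{goal}$. Its body contains $\mathsf b_C$ for all components $C$ of $G$, and the variable-free atoms of $q$.

Fix a set $Z$ of $w$ nulls. A *type* is a set of atoms over $K\cup Z$, with predicates from $P$, $q$ and $Q$. For $F\subseteq Z$, let $\tau|_F$ consist of the atoms of $\tau$ whose nulls all lie in $F$.

A *demand* of $\tau$ is a rule of $P'$ with a substitution $\sigma$ of its body variables that sends its body into $\tau$. For a head atom $\eta$ of this rule, let $F$ be the set of nulls in $\sigma(\eta)$. Obtain $\hat\eta$ from $\sigma(\eta)$ by replacing its $\exists$-variables with distinct nulls of $Z\setminus F$, in some fixed way. The arity bound ensures that there are enough. A type $\tau'$ *answers* the demand if $\hat\eta\in\tau'$ and $\tau'|_F=\tau|_F$ for some head atom $\eta$.

**Definition 2.** A nonempty family of types is *stable* if all its members have the same null-free part and every demand of a member is answered by a member. ∎

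The *unravelling* of a stable family is built on a tree. Start with a copy of any member. Give each node one child per demand, carrying a copy of an answering type. The child shares the nulls named by $F$ with its parent, and its other nulls are fresh. Let $M_t$ be the copy at node $t$, let $B_t$ consist of $K$ and the $w$ nulls of $t$, and put $M=\bigcup_tM_t$.

**Lemma 7.** Let $M$ be the unravelling of a stable family.

1. $M$ is a model of $P'$ in which all $\exists$-variables can be witnessed by nulls.
2. Let $h$ be a match of $q$ in $M$. If every $M_t$ is closed under those instances $h(\rho)$, $\rho\in Q$, whose terms lie in $B_t$, then $\mathsf{goal}\in M$.

*Proof.* The nodes containing a given null form a subtree, and adjacent nodes agree on all atoms over their common terms. Hence every atom of $M$ over $B_t$ belongs to $M_t$.

(1) The guard of a matched body lies in some $M_t$, and then the whole body does. For an empty body, take any $t$. The child for this demand supplies a head atom with nulls as witnesses.

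(2) On a suitable finite subtree, the sets $\{Y\mid h(Y)\in B_t\}$ form a tree decomposition of $G$. Apply Lemma 6 and root the result. For a node $u$, let $A_u$ be the intersection of its bag with the bag of its parent, taken to be empty at the root. Let $W_u$ consist of the variables outside $A_u$ in the subtree of $u$.

We show, from the leaves upward, that each component $C$ of $G[W_u]$ is a block with $h(\mathsf b_C(\partial C))\in M$. It is a block because $\partial C\subseteq A_u$. Put $X=C\cap\beta(u)$. Each component of $G[C\setminus X]$ is a component of $G[W_{u'}]$ for a child $u'$. By induction, $h$ sends the body of the rule for $C$ and $X$ into $M$. All variables of this rule lie in $\beta(u)$, which $h$ sends into a single $B_t$. Hence the head is in $M$ as well.

At the root we obtain $\mathsf b_C$ for every component of $G$, and therefore $\mathsf{goal}$. ∎

Stable families thus certify non-entailment.

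**Lemma 8.** $P'\not\models q$ if and only if there is a stable family whose members are closed under $Q$ and do not contain $\mathsf{goal}$.

*Proof.* $(\Leftarrow)$ By Lemma 7, the unravelling is a model without a match of $q$.

$(\Rightarrow)$ Let $M$ be a model without a match. Obtain $M^+$ by adding all auxiliary atoms that are true under their intended meaning. Matches of distinct components of $G[C\setminus X]$ can be combined when they agree on $X\cup\partial C$. So $M^+$ is closed under the rules for blocks, and the body of the rule for $\mathsf{goal}$ fails.

For each map $g$ from $Z$ to $K$ and the terms of $M$, extended by the identity on $K$, put
$$\tau_g=\{\alpha\text{ over }K\cup Z\mid g(\alpha)\in M^+\}.$$
(If no such term exists, first adjoin a null occurring in no atom.) These types are closed under $Q$, omit $\mathsf{goal}$, and have the same null-free part.

A demand of $\tau_g$ gives a body match in $M$, so some head atom $\eta$ has witnesses in $M$. Let $g'$ agree with $g$ on $F$ and send the new nulls of $\hat\eta$ to these witnesses. Then $\tau_{g'}$ answers the demand. ∎

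It remains to count.

**Theorem 3.** Let $P$ be weakly guarded, let $P$ and $q$ have arity $w\ge2$, and put $m=\max(w,s(q))$. Then $\mathrm{QA}(P,q)$ belongs to both $\mathrm{coNTIME}(2^{O(n^{m-1})})$ and $\mathrm{DTIME}(2^{O(n^m)})$.

*Proof.* All predicates have arity at most $m$. Over $K\cup Z$ there are $O(n^m)$ null-free atoms, and only $O(n^{m-1})$ atoms containing a null.

Guess a null-free part without $\mathsf{goal}$, and list the at most $2^{O(n^{m-1})}$ types that have this part and are closed under $Q$. Repeatedly delete any type having a demand that no remaining type answers. Some type survives if and only if the list contains a stable family. By Lemma 8, this decides non-entailment in nondeterministic time $2^{O(n^{m-1})}$. Trying all guesses gives the deterministic bound. ∎

### 5.2 Disjunction-Free Programs

Without disjunction, the null-free part can be computed and the constants of a match can be chosen in advance.

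**Theorem 4.** If $P$ is weakly guarded and disjunction-free, and $P$ and $q$ have arity $w\ge2$, then $\mathrm{QA}(P,q)\in\mathrm{DTIME}(2^{O(n^{w-1})})$.

*Proof.* Let $U$ be the chase of $P'$. We first compute its null-free part.

A *seed* is a set of atoms over $K\cup Z$, with predicates of $P'$, each containing a null. Maintain a set $\Gamma$ of null-free atoms, a list of seeds, and a seed $\mathit{cl}(\tau)\supseteq\tau$ for each listed $\tau$. Initially $\Gamma=\emptyset$ and only the empty seed is listed. A newly listed seed starts with $\mathit{cl}(\tau)=\tau$.

Process the demands of the types $\Gamma\cup\mathit{cl}(\tau)$ until nothing changes. If $\hat\eta$ is null-free, add it to $\Gamma$. Otherwise, list $\tau'=\mathit{cl}(\tau)|_F\cup\{\hat\eta\}$ and add $\mathit{cl}(\tau')|_F$ to $\mathit{cl}(\tau)$. There are $2^{O(n^{w-1})}$ seeds and all sets only grow, so this takes time $2^{O(n^{w-1})}$.

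Three invariants hold:

* $\Gamma\subseteq U$;
* every listed seed maps into $U$;
* every map of $Z$ sending a listed seed $\tau$ into $U$ also sends $\mathit{cl}(\tau)$ into $U$.

Indeed, let $g$ send $\tau$ into $U$. It turns the demand into a body match in $U$. So some $g'$ agreeing with $g$ on $F$ sends $\hat\eta$ into $U$. If $\hat\eta$ contains a null, $g'$ sends $\tau'$, and hence $\mathit{cl}(\tau')$, into $U$. This justifies each update.

At termination the types $\Gamma\cup\mathit{cl}(\tau)$ form a stable family. Its unravelling is a model with null-free part $\Gamma$. By (F2), $\Gamma$ is therefore the entire null-free part of $U$.

Next, for each $K_0\subseteq K$ of size at most $\nu$, test whether there is a stable family whose members

* omit $\mathsf{goal}$ and have $\Gamma$ as their non-auxiliary null-free part,
* contain auxiliary atoms only over $K_0\cup Z$, and
* are closed under the instances of $Q$ that send variables into $K_0\cup Z$.

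Only constantly many auxiliary atoms are now available. Each of these polynomially many tests therefore takes time $2^{O(n^{w-1})}$ by elimination. We claim that $P'\not\models q$ if and only if all tests succeed.

$(\Rightarrow)$ Take the family obtained from $U$ in Lemma 8, and delete the auxiliary atoms that are not over $K_0\cup Z$.

$(\Leftarrow)$ Suppose that $q$ has a match in $U$, and let $K_0$ be the set of constants assigned to its variables. Unravel the family for $K_0$ into $M$. By Lemma 7(1) and induction along the chase, there is a homomorphism from $U$ to $M$ sending nulls to nulls. Thus $q$ has a match in $M$ whose values are nulls or members of $K_0$. Lemma 7(2) gives $\mathsf{goal}\in M$, a contradiction. ∎

### 5.3 Binary Programs

At arity two, nulls need only boundedly many null neighbours, which limits the number of relevant types.

**Theorem 5.** If $P$ is weakly guarded, and $P$ and $q$ have arity two, then $\mathrm{QA}(P,q)\in\mathrm{coNTIME}(2^{O(n)})$.

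*Proof.* Let $M_0$ be a model of $P'$ without a match of $q$. We build another such model $M$, together with a projection $\pi$ to $M_0$ that fixes $K$.

Start with $K$. For each head atom of positive arity whose arguments are all $\exists$-variables and which has a match in $M_0$, add a null projecting to the first argument of that match. Then process every element $x$, including those added later. For each binary predicate and each direction in which $\pi(x)$ has a neighbour in $M_0$, give $x$ one new null child projecting to such a neighbour.

Let $M$ contain every atom $\alpha$ over these elements such that $\pi(\alpha)\in M_0$ and any two distinct nulls in $\alpha$ are parent and child. As $\pi$ is a homomorphism, $q$ has no match in $M$.

A body match in $M$ projects to $M_0$, where some head atom is satisfied. If that atom has $\exists$-variables, the construction has supplied witnesses in $M$. Otherwise its nulls occur in the matched guard, so it belongs to $M$. Thus $M$ is a model of $P'$. The graph joining nulls that share an atom has degree bounded independently of $D$.

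Consider the types $\tau_g$ obtained from $M$ in Lemma 8. The *ball* of $g$ is the restriction of $M$ to $K$ and the nulls at distance at most $\nu$, in this graph, from the nulls in $g(Z)$. It has boundedly many nulls, and its null-free part does not depend on $g$. Hence it is described, together with $g$, by $O(n)$ bits up to renaming of nulls.

This description determines $\tau_g$. To see this, let $\iota$ be an isomorphism between the balls of $g$ and $g'$ that fixes $K$ and satisfies $\iota\circ g=g'$. The two types clearly have the same non-auxiliary atoms.

Let $h$ be a match witnessing an atom $\mathsf b_C(\mathbf t)\in\tau_g$. Let $W$ consist of the null-valued variables reachable from null-valued variables of $\partial C$ along paths of null-valued variables, using atoms that meet $C$. Then $h(W)$ lies in the ball. In any such atom containing a variable of $W$, each other variable lies in $W$ or has a constant value. Replacing $h$ by $\iota\circ h$ on $W$ therefore witnesses $\mathsf b_C(\mathbf t)\in\tau_{g'}$. By symmetry, $\tau_g=\tau_{g'}$.

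The family of Lemma 8 thus has $2^{O(n)}$ members, each of polynomial size. It can be guessed and checked in time $2^{O(n)}$. ∎

### 5.4 Discussion

Table 1 refines the two EXP-complete entries in the table of Alviano et al. (2012). An entry $d$ means that every pair $(P,q)$ of the indicated kind is in $\mathrm{coNTIME}(2^{O(n^d)})$ and that some such pair is $d$-hard. In column $\{\exists\}$ the upper bounds are deterministic.

**Table 1.** The worst-case exponent of QA over weakly guarded programs.

| Arity | Queries | $\{\exists\}$ | $\{\exists,\vee\}$ |
|---|---|---|---|
| $2$ | all | $1$ | $1$ |
| $w\ge3$ | atomic or acyclic | $w-1$ | $w-1$ |
| $w\ge3$ | at most $\nu$ variables | $w-1$ | $\max(w-1,\nu-3)$ |
| $w\ge3$ | a given $q$ that is self-join-free, or a core of treewidth $<w$ | $w-1$ | $\max(w,s(q))-1$ |

The lower bounds come from Lemma 4 and Theorems 1 and 2, and the upper bounds from Theorems 3–5. For the second row, an acyclic query has a chordal graph in which every clique lies within an atom (Beeri et al. 1983). Minimal separators of chordal graphs are cliques (Dirac 1961), so $s(q)\le w$. The third row uses $s(q)\le\nu-2$.

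If $\mathrm P=\mathrm{NP}$, padding gives $\mathrm{coNTIME}(2^{O(n^d)})=\mathrm{DTIME}(2^{O(n^d)})$. Hence a deterministic lower bound beyond $2^{O(n^d)}$, for any pair in a cell with entry $d$, would prove $\mathrm P\ne\mathrm{NP}$. In this sense Theorem 1 is optimal, for $d\ge2$, in its arity, its exponent and its number of variables.

The table also shows that query structure matters only in the presence of disjunction, and that it is not measured by treewidth. A self-join-free clique has exponent $w-1$ however large it is. A self-join-free query with graph $K_{2,t}$ has treewidth two, but exponent $t-1$ for $t\ge w\ge3$.

Finally, no rule of $P^*$ has more than two body variables outside its guard, so $P'=\mathsf{winst}(P^*\cup D)$ has $O(n^2)$ rules. The membership proof of Alviano et al. evaluates a fixed query in time exponential in $|P'|$. By Theorem 1, this cannot be improved to $2^{O(|P'|^c)}$ for any $c$ independent of the query, even at arity three.

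Three questions remain open. For disjunctive programs, our deterministic bounds are $2^{\Omega(n^{m-1})}$ and $2^{O(n^m)}$, and the gap comes from guessing the null-free atoms. We have not determined the exponent of individual cores that have self-joins and treewidth at least $w$. Nor do we know whether binary disjunctive programs admit a deterministic exponent independent of the query.
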